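\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\title{The Complexity of Liquidity Events with Mixed SAFE Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\maketitle

\begin{abstract}
When a startup is sold, each holder of a Simple Agreement for Future Equity (SAFE) may recover its principal or convert to shares, and the value of converting depends on what the other holders do. Van der Meyden showed that this game has an optimum pure strategy Nash equilibrium when the SAFEs are all of one type, but may have no pure strategy equilibrium when Pre-Money and Post-Money SAFEs are mixed. This paper analyses mixed portfolios with any number of risk-neutral investors, each holding one contract. The main result is that, provided no Pre-Money principal exceeds its valuation cap, an exact Nash equilibrium in mixed strategies can be computed in polynomial time. At most one Pre-Money holder randomizes in this equilibrium, and its probabilities involve at most one square root. The square root cannot be avoided, and the bound on randomization fails if the proviso is relaxed by any factor. In contrast, three problems about pure strategies are hard when amounts are written in binary. Existence of a pure equilibrium is NP-complete, even with one Post-Money SAFE. Existence at every sale price is $\Pi_2^p$-complete, even with two. Determining the outcome when the holders choose in a given order is PSPACE-complete.
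\end{abstract}

\section{Introduction}

A startup often raises its first capital by selling contracts that later turn into shares. A widely used example is Y Combinator's Simple Agreement for Future Equity (SAFE). If the company is sold while a SAFE is outstanding, a situation called a Liquidity Event, the holder is entitled to either its principal or the proceeds of a shareholding. The original Pre-Money SAFE fixes the \emph{number} of shares in this holding. Its successor, the Post-Money SAFE, fixes the \emph{fraction} of the company.

The value of the shareholding depends on the choices of the other holders, so a Liquidity Event is a game. Van der Meyden \cite{Mey21} introduced this game and solved it for portfolios in which all SAFEs have the same type. Such a portfolio has a pure strategy Nash equilibrium that every holder weakly prefers to every other, and this \emph{optimum} can be found in polynomial time. He also gave a portfolio of one Pre-Money and one Post-Money SAFE that has no pure strategy equilibrium. Mixed portfolios fall outside his general model, and he left the study of mixed strategies open.

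This leaves the question of how to divide the proceeds of a company that has issued both types. Nash's theorem \cite{Nas51} provides an equilibrium in mixed strategies, but no efficient way to find it. The game has $2^n$ outcomes, and its payouts depend nonlinearly on three weighted sums of the moves. For general games, exact equilibria are FIXP-complete already with three players \cite{EY10}.

We show that the SAFE game can nevertheless be solved exactly and efficiently. Throughout, investors are risk neutral and hold one contract each. Our results are as follows.

\begin{itemize}
\item Section~\ref{sec:model} defines the game for arbitrary mixtures of SAFEs. Section~\ref{sec:conditions} reduces the behaviour of all the Post-Money holders to one real parameter, and gives sufficient conditions for equilibrium.

\item Section~\ref{sec:algorithm} proves the main result. If no Pre-Money principal exceeds its cap, there is a Nash equilibrium in which at most one Pre-Money holder randomizes. It can be computed exactly with $O(n^2)$ arithmetic operations and at most one square root. The assumption says only that no single Pre-Money SAFE converts into more shares than the whole of the common stock. Examples show that the square root is needed, and that the assumption is sharp for the bound on randomization.

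\item Section~\ref{sec:pure} shows that it is NP-complete to decide whether a pure equilibrium exists, and NP-hard to decide whether an optimum one exists, even with a single Post-Money SAFE. With two Post-Money SAFEs, it is $\Pi_2^p$-complete to decide whether a pure equilibrium exists at every sale price.

\item Section~\ref{sec:sequential} considers having the holders choose one after another, which always gives a deterministic outcome. The payouts are then easy to compute for a portfolio of one type. For mixed portfolios, it is PSPACE-complete to decide whether a given holder receives more than its principal.
\end{itemize}

The hardness results concern amounts written in binary, and they hold under the assumption of the main result. Under that assumption, the main result also gives a settlement that requires no lottery: pay everyone their expected equilibrium payout. These payments add up to the sale price, and each holder receives the greater of its expected cashout and conversion values.

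Related work and open problems are the subject of Section~\ref{sec:related}.

\section{The Liquidity Event Game with Mixed SAFE Types}\label{sec:model}

A \emph{portfolio} consists of a set $A$ of Pre-Money SAFEs and a disjoint set $B$ of Post-Money SAFEs, with $n=|A|+|B|$. We identify a contract with its holder. Contract $i$ has a principal $p_i>0$ and a cap $c_i>0$. Put
\[
\alpha_i=p_i/c_i\quad(i\in A),\qquad q_j=p_j/c_j\quad(j\in B).
\]
We write $p(X)$, $\alpha(X)$ and $q(X)$ for sums over a set $X$.

A converting holder $i\in A$ receives $\alpha_i$ times the number of common shares. A converting holder $j\in B$ receives the fraction $q_j$ of all shares outstanding after the conversions. As in \cite{Mey21}, we require $q(B)<1$.

Any instrument that offers a choice between a fixed sum and a fixed number of shares can be placed in $A$, with a suitable effective cap. This includes the discount variants of the SAFE as modelled in \cite[Section 3]{Mey21}. Our main result assumes
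\begin{equation}\label{eq:cap}
p_i\le c_i\qquad\text{for all } i\in A.
\end{equation}

An amount $V>0$ is to be distributed, and each holder chooses to cash out or to convert. Holders who cash out are paid first. They receive their principals, reduced pro rata if $V$ is insufficient. The remainder is divided according to shareholdings.

If $V\le p(A\cup B)$, it is an equilibrium for everyone to cash out. Indeed, a lone converter $i$ would receive part of $\max(0,V-p(A\cup B)+p_i)$, and cashing out pays at least the whole of that amount. From now on we therefore suppose that
\[
W=V-p(A\cup B)\ge0,
\]
so that cashing out always pays the full principal.

If $Y\subseteq A$ and $Z\subseteq B$ convert, the \emph{residual} $R$ paid to all shareholders and the \emph{price} $S$ paid for the whole of the common stock are
\begin{equation}\label{eq:payout}
R=W+p(Y)+p(Z),\qquad S=\frac{(1-q(Z))\,R}{1+\alpha(Y)}.
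\end{equation}
Holder $i\in Y$ receives $\alpha_iS$, and holder $j\in Z$ receives $q_jR$. For one contract of each type, these are the payouts derived in \cite[Section 7]{Mey21}.

The \emph{gain} of a holder is its payout from converting minus its principal. It equals $\alpha_i(S-c_i)$ for $i\in A$ and $q_j(R-c_j)$ for $j\in B$, where $S$ and $R$ are evaluated with that holder converting.

In a mixed strategy profile, holder $i$ converts with probability $x_i$, independently of the others. It \emph{randomizes} if $0<x_i<1$. The profile is a \emph{Nash equilibrium} if the expected gain of $i$ is nonnegative whenever $x_i>0$, and nonpositive whenever $x_i<1$. An \emph{optimum} pure equilibrium pays every holder at least as much as any other pure equilibrium does. In computational statements, all inputs are rational numbers written in binary.

\section{Conditions for Nash Equilibrium}\label{sec:conditions}

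We first show that the expected residual determines the strategies of all the Post-Money holders. For real $r$ and $j\in B$, define
\[
\xi_j(r)=\min\Bigl(1,\max\Bigl(0,\;1-\frac{c_j-r}{p_j}\Bigr)\Bigr).
\]

\begin{lem}\label{lem:post}
In a profile with $\E R=r$, holder $j\in B$ plays a best response if and only if $x_j=\xi_j(r)$. Its expected payout is then $\max(p_j,q_jr)$.
\end{lem}

\begin{proof}
If $j$ converts, the expected residual is $r+(1-x_j)p_j$. Its expected gain is therefore $q_jp_j(y-x_j)$, where $y=1-(c_j-r)/p_j$. So $x_j$ is a best response exactly when $x_j=y$, or $x_j=1\le y$, or $x_j=0\ge y$. This says that $x_j=\xi_j(r)$.

If $r\ge c_j$, then $x_j=1$ and the payout is $q_jr\ge p_j$. Otherwise $x_j<1$, so cashing out is a best response and the payout is $p_j>q_jr$.
\end{proof}

Define the continuous piecewise linear functions
\begin{gather*}
Q(r)=\sum_{j\in B}q_j\xi_j(r),\qquad T(r)=\sum_{j\in B}\max(p_j,q_jr),\\
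\Pi(r)=r-W-\sum_{j\in B}p_j\xi_j(r).
\end{gather*}
Their breakpoints lie among the numbers $c_j-p_j$ and $c_j$. The functions $Q$ and $T$ give the expected shareholding and the expected payout of the Post-Money holders, and both are nondecreasing. The function $\Pi$ gives the expected Pre-Money principal that must convert for the expected residual to be $r$. It need not be monotone.

\begin{lem}\label{lem:numerator}
Suppose that $x_j=\xi_j(r)$ for all $j\in B$, and that $\sum_{i\in A}x_ip_i=\Pi(r)$. Then every Post-Money holder plays a best response. Moreover, for every $Y\subseteq A$, the expected price when the converting Pre-Money holders are exactly $Y$ is $N(Y)/(1+\alpha(Y))$, where
\[
N(Y)=V-p(A)-T(r)+\Pi(r)+(1-Q(r))\bigl(p(Y)-\Pi(r)\bigr).
\]
\end{lem}

\begin{proof}
The definition of $\Pi$ gives $\E R=r$, so Lemma~\ref{lem:post} applies. The expectation of $(1-q(Z))R$ over $Z$ is an affine function of $p(Y)$ with slope $1-Q(r)$. Its value at the mean $\Pi(r)$ of $p(Y)$ is the expected total paid to the common stock and the converting Pre-Money holders. This total is $V$, less the Post-Money payouts $T(r)$, less the expected Pre-Money cashouts $p(A)-\Pi(r)$.
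\end{proof}

For $C\subseteq A$, put
\[
D_C=1+\alpha(C),\qquad s_C(r)=\frac{V-p(A)-T(r)+p(C)}{D_C}.
\]
The function $s_C$ is nonincreasing. Since $p_i=c_i\alpha_i$, we have
\begin{equation}\label{eq:neutral}
s_C(r)=c_i\quad\Longrightarrow\quad s_{C\cup\{i\}}(r)=c_i.
\end{equation}
The next result describes the two kinds of equilibrium that our algorithm produces.

\begin{lem}\label{lem:certificate}
Assume~\eqref{eq:cap}. Fix $r$ and $C\subseteq A$, and write $s=s_C(r)$, $D=D_C$ and $Q=Q(r)$. Suppose that $c_i\le s$ for all $i\in C$. Let the members of $C$ convert, and let each $j\in B$ convert with probability $\xi_j(r)$.
\begin{itemize}
\item[(i)] Suppose that $p(C)=\Pi(r)$ and that $D(s-c_o)\le Qp_o$ for all $o\in A\setminus C$. If these holders $o$ cash out, the profile is a Nash equilibrium.

\item[(ii)] Suppose that $k\in A\setminus C$, $x\in[0,1]$ and a real number $\rho$ satisfy
\begin{gather}
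p(C)+xp_k=\Pi(r),\qquad (1-x)Qp_k=D(s-c_k),\label{eq:balance}\\
\frac{s-c_k}{p_k}\le\rho\le\frac QD.\label{eq:rho}
\end{gather}
Suppose also that every $o\in A\setminus(C\cup\{k\})$ satisfies
\begin{equation}\label{eq:outsider}
c_o\ge s\qquad\text{or}\qquad c_k-c_o\le\rho\,(p_o-p_k).
\end{equation}
If $k$ converts with probability $x$ and these holders $o$ cash out, the profile is a Nash equilibrium.
\end{itemize}
In both cases the expected price is $s$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:numerator}, only the Pre-Money holders need to be checked.

In case (i) we have $N(C)=Ds$. The expected price is $s$, so the members of $C$ have nonnegative expected gain. If $o$ converts, the expected price becomes $(Ds+(1-Q)p_o)/(D+\alpha_o)$. This is at most $c_o$ exactly when $D(s-c_o)\le Qp_o$.

In case (ii), equations~\eqref{eq:balance} give
\begin{align*}
N(C\cup\{k\})&=Ds+p_k-(1-x)Qp_k=c_k(D+\alpha_k),\\
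N(C)&=N(C\cup\{k\})-(1-Q)p_k=c_kD+Qp_k.
\end{align*}
By the first line, $k$ is indifferent. The expected price is
\[
xc_k+(1-x)(c_k+Qp_k/D)=s,
\]
so the members of $C$ again have nonnegative expected gain.

If one of the remaining holders $o$ converts, the expected price exceeds $c_o$ by
\[
G=\frac{x\,g_1}{D+\alpha_k+\alpha_o}+\frac{(1-x)\,g_0}{D+\alpha_o},
\]
where
\[
g_1=(c_k-c_o)(D+\alpha_k)-Qp_o,\qquad g_0=(c_k-c_o)D+Q(p_k-p_o).
\]
We must show that $G\le0$. Note that $c_k\le s$ by~\eqref{eq:balance}.

Suppose first that $c_o<c_k$. Then the second alternative of~\eqref{eq:outsider} holds, which forces $p_o>p_k$. Since $\rho D\le Q$, it also gives $g_0\le0$. By~\eqref{eq:cap},
\[
c_k-c_o\le\rho p_o\le Qp_o\le Qc_o\le Qc_k.
\]
Hence $g_1=g_0+\alpha_k(c_k-c_o-Qc_k)\le0$, and so $G\le0$.

Suppose now that $c_o\ge c_k$. Since $(D+\alpha_k)/(D+\alpha_k+\alpha_o)\ge D/(D+\alpha_o)$, we have
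\[
\frac{g_1}{D+\alpha_k+\alpha_o}\le\frac{(c_k-c_o)D}{D+\alpha_o}.
\]
Put $\sigma=(1-x)Q/D=(s-c_k)/p_k$, so that $0\le\sigma\le\rho$. Then
\[
G\le\frac{D}{D+\alpha_o}\,\bigl[c_k-c_o+\sigma(p_k-p_o)\bigr].
\]
The bracket equals $s-c_o-\sigma p_o$, which is nonpositive if $c_o\ge s$. Otherwise, regard the bracket as an affine function of $\sigma$. It is nonpositive at $0$, and it is nonpositive at $\rho$ by~\eqref{eq:outsider}. It is therefore nonpositive in between.
\end{proof}

\section{Computing an Exact Equilibrium}\label{sec:algorithm}

To use Lemma~\ref{lem:certificate}, we must make the converting Pre-Money principal match $\Pi(r)$. We lower $r$, which raises the price, and examine each Pre-Money holder when the price reaches its cap. The holder is admitted if its principal fits within $\Pi(r)$, and is deferred otherwise. A deferred holder may later come to prefer conversion. At that point we retrace our steps with that holder randomizing. The proof shows that one such reversal is enough.

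\begin{thm}\label{thm:main}
Suppose that no Pre-Money principal exceeds its cap. For every $V$, the Liquidity Event game has a Nash equilibrium in which at most one Pre-Money holder randomizes. For rational inputs, such an equilibrium can be computed exactly using $O(n^2)$ arithmetic operations and comparisons on rationals of polynomial length, and the solution of at most one quadratic equation. In particular, all its probabilities lie in one field $\mathbb{Q}(\sqrt d)$.
\end{thm}

\begin{proof}
The case $W\le0$ was settled in Section~\ref{sec:model}, and the case $B=\emptyset$ is solved in \cite[Section 5]{Mey21}. Assume that $W>0$ and $B\ne\emptyset$, and let $c_B=\min_{j\in B}c_j$. On $r\le c_B$, every $s_C$ is constant. On $r\ge c_B$, every $s_C$ is strictly decreasing and $Q(r)>0$. Number the Pre-Money holders $1,\dots,m$ so that $c_1\le\dots\le c_m$.

\medskip\noindent\emph{The sweep.}
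A state is a triple $(r,l,C)$ with $C\subseteq\{1,\dots,l\}$. The members of $\{1,\dots,l\}\setminus C$ are called \emph{deferred}. We maintain three invariants:
\begin{itemize}
\item[(I1)] $p(C)\le\Pi(r)$;
\item[(I2)] $c_i\le s_C(r)$ for $i\le l$, and $s_C(r)\le c_i$ for $l<i\le m$;
\item[(I3)] $D_C(s_C(r)-c_k)\le Q(r)p_k$ for every deferred $k$.
\end{itemize}
Start at $(r_0,0,\emptyset)$, where $r_0=V/q(B)$. The invariants hold there because $T(r_0)\ge V$ and $\Pi(r_0)\ge r_0-V>0$. Repeatedly apply the first applicable rule below.
\begin{enumerate}
\item If (I1) holds with equality, stop.
\item If (I3) holds with equality for some deferred holder, stop.
\item If $l<m$, $r>c_B$ and $s_C(r)=c_{l+1}$, examine $i=l+1$:
\begin{enumerate}
\item if $p(C)+p_i>\Pi(r)$, increase $l$, so that $i$ is deferred;
\item otherwise, if the inequalities (I3) remain true with $C\cup\{i\}$ in place of $C$, increase $l$ and add $i$ to $C$;
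\item otherwise, stop.
\end{enumerate}
\item Decrease $r$ until one of rules 1--3 applies.
\end{enumerate}
Rule 4 terminates because $\Pi(r)\le r-W$. It preserves the invariants by continuity and the monotonicity of $s_C$; for the second part of (I2) we also use that $s_C$ is constant below $c_B$. Rule 3 preserves them by~\eqref{eq:neutral}. Each holder is examined at most once, so the sweep stops. Along the sweep, $s_C(r)$ and $D_C$ never decrease and $Q(r)$ never increases.

If the sweep stops by rule 1, Lemma~\ref{lem:certificate}(i) gives the required equilibrium. Suppose instead that it stops by rule 2 or 3(c), in state $(r^*,h,C_h)$. For $l\le h$, let $(r_l,l,C_l)$ be the state just after holder $l$ was examined, and put $r_{h+1}=r^*$. The sweep passed through all the states $(r,l,C_l)$ with $r_{l+1}\le r\le r_l$, so these satisfy the invariants.

\medskip\noindent\emph{The randomizing holder.}
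At least one holder has been deferred. Put $s^*=s_{C_h}(r^*)$. Choose a deferred holder $k$ that maximizes $(s^*-c_k)/p_k$, and let $\rho$ be the maximum. By (I3) and the choice of $k$,
\begin{equation}\label{eq:choice}
\rho\le\frac{Q(r^*)}{D_{C_h}},\qquad c_k-c_o\le\rho\,(p_o-p_k)\quad\text{for every deferred }o.
\end{equation}
If rule 2 stopped the sweep, the first inequality is an equality.

We claim that $Q(r^*)>0$. This is clear if $r^*\ge c_B$. Otherwise the sweep stopped by rule 2, and the price rose strictly while $r$ fell from $r_k$ to $c_B$. Thus $\rho>0$, and $Q(r^*)=\rho D_{C_h}>0$.

For $r\ge r^*$ we may therefore define
\[
F(C,r)=p(C)+p_k-\Pi(r)-\frac{D_C\,(s_C(r)-c_k)}{Q(r)}.
\]
Eliminating $x$ from~\eqref{eq:balance} gives the equation $F(C,r)=0$. We will find a solution among the states of the sweep.

\medskip\noindent\emph{The reversal.}
The function $F$ jumps when a holder is admitted, so we need to know the direction of the jump. Consider a state of the sweep in which $k$ is already deferred and holder $i$ is being examined. Then $s_C(r)=c_i\ge c_k$. By (I3) and~\eqref{eq:cap},
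\[
c_i-c_k\le Q(r)p_k\le Q(r)c_k\le Q(r)c_i.
\]
Together with~\eqref{eq:neutral}, this gives
\begin{equation}\label{eq:jump}
F(C\cup\{i\},r)-F(C,r)=\alpha_i\Bigl(c_i-\frac{c_i-c_k}{Q(r)}\Bigr)\ge0.
\end{equation}

Since $k$ was deferred when the price was $c_k$, we have
\[
F(C_k,r_k)=p(C_k)+p_k-\Pi(r_k)>0.
\]
We next show that $F(C_h,r^*)\le0$. If the sweep stopped by rule 2, then $F(C_h,r^*)=p(C_h)-\Pi(r^*)\le0$. If it stopped by rule 3(c), put $C'=C_h\cup\{h+1\}$. Then $p(C')\le\Pi(r^*)$ and $\rho D_{C'}>Q(r^*)$. Hence $F(C',r^*)<0$, and~\eqref{eq:jump} gives the claim.

Let $l$ be the largest index in $\{k,\dots,h\}$ with $F(C_l,r_l)\ge0$. Then $F(C_l,r_{l+1})\le0$. We have just proved this for $l=h$. For $l<h$, we have
\[
F(C_l,r_{l+1})\le F(C_{l+1},r_{l+1})<0,
\]
where the first inequality is~\eqref{eq:jump} if $l+1$ was admitted, and is trivial otherwise. By continuity, $F(C_l,r)=0$ for some $r\in[r_{l+1},r_l]$.

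Take $C=C_l$ and $x=(\Pi(r)-p(C))/p_k$. Then~\eqref{eq:balance} holds. We have $x\ge0$ by (I1), and $x\le1$ by~\eqref{eq:balance} and (I2). Condition~\eqref{eq:rho} follows from~\eqref{eq:choice}, since $s_C(r)\le s^*$, $D_C\le D_{C_h}$ and $Q(r)\ge Q(r^*)$. By (I2), the members of $C$ have caps at most $s_C(r)$, and holders $o>l$ satisfy the first alternative of~\eqref{eq:outsider}. Holders $o\le l$ outside $C$ are deferred, so they satisfy the second alternative by~\eqref{eq:choice}. Lemma~\ref{lem:certificate}(ii) now gives the required equilibrium.

\medskip\noindent\emph{Complexity.}
Tabulate the $O(n)$ linear pieces of $Q$, $T$ and $\Pi$. Moving to the next breakpoint, or to the next application of rules 1--3, requires solving $O(n)$ linear equations in $r$. There are $O(n)$ such moves. The coefficients of each equation are computed directly from the input and the current set $C$, so all the numbers have polynomial length.

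Evaluating $F$ at the points $r_l$ and at the breakpoints then finds either a zero of $F(C_l,\cdot)$, or an interval within one linear piece on which it changes sign. On that interval, $Q(r)F(C_l,r)$ is a polynomial of degree at most two. All the probabilities are rational affine functions of its root.
\end{proof}

When $W\ge0$, the expected payouts in the equilibria of Lemma~\ref{lem:certificate} have a simple form. Each $j\in B$ receives $\max(p_j,q_jr)$. Each $i\in C$ receives $\alpha_is$, the other Pre-Money holders receive their principals, and the common stock receives $s$. This is the settlement described in the introduction.

The following examples show the limits of Theorem~\ref{thm:main}. First, the square root cannot be avoided.

\begin{example}
Take one Pre-Money SAFE with principal $8$ and cap $9$, two Post-Money SAFEs each with principal $2$ and cap $16$, and $V=22$. By Lemma~\ref{lem:post}, the Post-Money holders use a common probability $y$ in any equilibrium. Let $x$ be the probability used by the Pre-Money holder.

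The expected Pre-Money gain has the sign of $1-y-y^2/2$. The expected Post-Money gain has the sign of $8x+2y-4$. If $x=0$ then $y=0$, and if $x=1$ then $y=1$; in either case the Pre-Money holder deviates. It must therefore be indifferent, and the unique equilibrium is
\[
y=\sqrt3-1,\qquad x=(3-\sqrt3)/4.
\]
\end{example}

Next, the bound on randomization fails if~\eqref{eq:cap} is weakened to $p_i\le\lambda c_i$, for any $\lambda>1$.

\begin{example}\label{ex:sharp}
Choose $q\in(0,1)$ with $(1-q)\lambda>1$. We can then choose $\gamma$ with $1/(1-q)<\gamma<1+q\lambda$. Pre-Money SAFE 1 has principal $\lambda$ and cap $1$. Pre-Money SAFE 2 has a small principal $\varepsilon$ and cap $\gamma$. There is one Post-Money SAFE, with principal $q$ and cap $1$. Choose $V$ so that
\[
(1-q)(W+q)=1+q\lambda-\varepsilon^2.
\]
For small $\varepsilon$ we have $W+q>1$, so the Post-Money holder always converts.

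The gain of holder 1 has the sign of $-\varepsilon^2<0$ if holder 2 cashes out, and of $\varepsilon(1-q-1/\gamma)-\varepsilon^2>0$ if holder 2 converts. As $\varepsilon\to0$, the price with holder 2 converting tends to $1+q\lambda>\gamma$ if holder 1 cashes out, and to $1<\gamma$ if holder 1 converts. Thus holder 1 strictly prefers to match the move of holder 2, who strictly prefers to differ. Both randomize in every equilibrium.
\end{example}

Finally, even with mixed strategies, there need not be an equilibrium that is best for all the holders.

\begin{example}\label{ex:conflict}
Take one Post-Money SAFE with principal $1$ and cap $2$, two Pre-Money SAFEs each with principal $2$ and cap $2$, and $V=11$. The Post-Money holder always converts. A Pre-Money holder who converts receives $9/4$ if the other cashes out, and $11/6$ otherwise. So each receives $9/4$ in some equilibrium. No equilibrium pays both more than $2$, since both would then have to convert with certainty.
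\end{example}

\section{Pure Strategy Equilibria}\label{sec:pure}

One might hope to use a pure equilibrium whenever there is one, and to fall back on Theorem~\ref{thm:main} otherwise. We now show that it is hard to tell these cases apart.

In this section all the Pre-Money SAFEs have the same cap $c$. Write $P=p(Y)$. By~\eqref{eq:payout}, the gain of a Pre-Money holder has the sign of
\[
\phi_Z(P)=(1-q(Z))(W+p(Z)+P)-c-P,
\]
where $P$ includes that holder's principal. The Post-Money holders play best responses exactly when $R\ge c_j$ for $j\in Z$, and $R+p_j\le c_j$ for $j\in B\setminus Z$.

\begin{thm}\label{thm:np}
Given a portfolio and a value $V$, it is NP-hard to decide each of the following:
\begin{itemize}
\item[(i)] whether there is a pure equilibrium;
\item[(ii)] whether there is an optimum pure equilibrium;
\item[(iii)] whether some equilibrium, possibly mixed, pays a given holder more than its principal.
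\end{itemize}
Problem (i) is NP-complete. These statements hold even for portfolios that satisfy~\eqref{eq:cap}, contain one Post-Money SAFE, and have a common Pre-Money cap.
\end{thm}

\begin{proof}
A pure profile can be checked in polynomial time, so (i) is in NP. For hardness, take an instance of Subset Sum \cite{GJ79}, with positive integers $a_1,\dots,a_m$ and a target $\tau$, where $0<\tau\le\Lambda=\sum_ia_i$. By scaling, assume that all these numbers are multiples of $m+1$.

The Pre-Money SAFEs have principals $a_i$ and cap $c=2\Lambda^2$. The Post-Money SAFE, numbered $0$, has principal $p_0=c+\tau-\frac14$ and cap $2p_0$. Choose $V$ so that $W=c+\frac14$. Then
\[
\phi_\emptyset(P)=\tfrac14,\qquad\phi_{\{0\}}(P)=(\tau-P)/2,
\]
and the gain of holder $0$ is $(P-\tau+\frac12)/2$.

If holder $0$ cashes out, all the Pre-Money holders prefer to convert, and holder $0$ then deviates. So holder $0$ converts in any pure equilibrium. This requires $P\ge\tau$, while the converting Pre-Money holders require $P\le\tau$. Conversely, every profile in which $0$ converts and $P=\tau$ is an equilibrium. All such profiles pay $p_0+\frac14$ to holder $0$ and the principal to everyone else, so all are optimum. This proves the claims about (i) and (ii), and one direction of the reduction for (iii).

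Suppose that a mixed equilibrium pays holder $0$ more than $p_0$. Then $x_0=1$ and $\E P>\tau-\frac12$. The set $I=\{i\in A:x_i>0\}$ is therefore nonempty. For $i\in I$, the expected gain of $i$ is a positive multiple of the expectation, given that $i$ converts, of
\[
\frac{c(\tau-P)}{c+P}=\tau-P+\frac{P(P-\tau)}{c+P}\le\tau-P+\tfrac12.
\]
Hence $\E P+(1-x_i)a_i\le\tau+\frac12$, and so $(1-x_i)a_i<1$. It follows that
\[
\tau-\tfrac12<\E P\le\sum_{i\in I}a_i<\tau+\tfrac12+m.
\]
Both $\tau$ and $\sum_{i\in I}a_i$ are multiples of $m+1$, so they are equal.
\end{proof}

The sale price is unknown when the contracts are signed. For this reason, the design criterion of \cite[Section 4]{Mey21} asks for an optimum pure equilibrium at every $V$. The next result concerns the weaker requirement that some pure equilibrium exist at every $V$.

We use a theorem of Eggermont and Woeginger \cite{EW13}. Given positive integers $a_1,\dots,a_m$ and an interval $J$ of positive integers, with endpoints written in binary, it is $\Pi_2^p$-complete to decide whether every member of $J$ is a subset sum of the $a_i$.

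\begin{thm}\label{thm:pi2}
It is $\Pi_2^p$-complete to decide whether a portfolio has a pure equilibrium for every $V>0$. This holds even for portfolios that satisfy~\eqref{eq:cap}, contain two Post-Money SAFEs, and have a common Pre-Money cap.
\end{thm}

\begin{proof}
Only values $W\ge0$ need to be considered. Each pure profile is an equilibrium on a closed, possibly empty, interval of these values, whose finite endpoints have polynomial length. Count $0$ as an endpoint too. If the intervals fail to cover $[0,\infty)$, then they miss either the midpoint of two endpoints or an endpoint plus one. A counterexample can thus be taken to have polynomial length, so the problem is in $\Pi_2^p$.

For hardness, take an instance $(a_1,\dots,a_m,J)$ with $|J|=\ell$, and put $M=\sum_ia_i+\max J+2\ell$. Replace each $a_i$ by the two numbers $M+a_i$ and $M$, and replace $J$ by $mM+J$. A sum in the new interval must use exactly $m$ numbers, and any old subset can be padded to this size with copies of $M$. The answer is therefore unchanged. So we may assume that
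\[
J=\{\tau-\ell+1,\dots,\tau\},\qquad a_i\ge2\ell\ \text{ for all }i,\qquad\ell\le\tau\le\sum_ia_i.
\]

The Pre-Money SAFEs have principals $a_i$ and cap $c=\sum_ia_i$. The Post-Money SAFEs $u$ and $v$ have
\[
p_u=c+\tau,\quad c_u=2p_u,\qquad p_v=2\ell-1,\quad c_v=c_u+2\ell.
\]
Thus $q_u=\frac12$ and $q_v<\frac12$. Parametrize the sale price by $y=c+\tau-W$.

The set $Z=\{v\}$ cannot occur in equilibrium, because $c_v>c_u$. For the other three sets, substitution gives the following table.
\[
\begin{array}{c|c|c}
Z&\text{Post-Money best responses}&\phi_Z(P)\\ \hline
\emptyset&P\le y&\tau-y\\
\{u\}&y\le P\le y+1&(2\tau-y-P)/2\\
\{u,v\}&P\ge y+1&(\frac12-q_v)(c_v-1-y+P)-c-P
\end{array}
\]
Put $y_0=\tau-\ell$. The last expression is strictly decreasing in both $y$ and $P$, and it vanishes at $y=y_0$, $P=y_0+1$.

Suppose that every member of $J$ is a subset sum. We give an equilibrium for each $y$.
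\begin{itemize}
\item If $y\ge\tau$, everyone cashes out.
\item If $y_0<y<\tau$, take $Z=\{u\}$ and a set $Y$ with $P=\lceil y\rceil\in J$. Then $0\le2\tau-y-P<2\ell$. So $\phi_Z(P)\ge0$, while $\phi_Z(P+a_i)<0$ for every $i$.
\item If $y\le y_0$, take $Z=\{u,v\}$. Start from a set $Y$ with $P=y_0+1$, for which $\phi_Z(P)\ge0$. Extend it to a maximal set with $\phi_Z(P)\ge0$. Then $P\ge y+1$, and no further Pre-Money holder gains by converting.
\end{itemize}

Suppose instead that $t\in J$ is not a subset sum. Take $y=t-\frac12$, so that $y_0<y<\tau$. With $Z=\emptyset$, all the Pre-Money holders must convert, which gives $P\ge\tau>y$. With $Z=\{u\}$, we need $P=t$, which is impossible. With $Z=\{u,v\}$, we need $P>y_0+1$, so some Pre-Money holder converts although $\phi_Z(P)<0$. Hence there is no pure equilibrium at this sale price.
\end{proof}

\section{Sequential Elections}\label{sec:sequential}

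Another way to obtain a deterministic outcome is to have the holders announce irrevocable choices in a fixed order. Each holder sees the earlier choices, and an indifferent holder converts. Backward induction then determines a unique outcome.

For a portfolio of one type, the resulting payouts are easy to find. Suppose that $B=\emptyset$, and let $\pi$ solve $\pi+\sum_i\max(p_i,\alpha_i\pi)=V$. Every outcome satisfies $V\le S+\sum_i\max(p_i,\alpha_iS)$, so its price is at least $\pi$. Each holder can therefore guarantee $\max(p_i,\alpha_i\pi)$. These guarantees and $\pi$ sum to $V$, so they are the payouts.

Suppose that $A=\emptyset$. The sets $Z$ with $W+p(Z)\ge c_j$ for all $j\in Z$ are closed under union. The largest, $Z^*$, can be found by repeatedly deleting holders that violate this inequality. The outcome is one of these sets, since no holder accepts less than its principal. Backward induction shows that, if the earlier members of $Z^*$ have converted, the later members do so too. The outcome is therefore $Z^*$.

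Mixed portfolios are harder, because they can represent players who want a weighted total to be high together with players who want it to be low.

\begin{lem}\label{lem:threshold}
Let $H$ be the disjoint union of finite sets $H^+$ and $H^-$. Give each $i\in H$ a positive integer weight $w_i$ and a positive threshold $t_i\in\mathbb{Z}+\frac12$. In polynomial time one can construct a value $V$ and a portfolio satisfying~\eqref{eq:cap}, with holders $H\cup\{0\}$, that has the following properties. Holder $0$ always has positive gain. When $C\cup\{0\}$ converts, where $C\subseteq H$, the gain of $i\in C$ has the sign of $w(C)-t_i$ if $i\in H^+$, and of $t_i-w(C)$ if $i\in H^-$.
\end{lem}

\begin{proof}
Let $\Theta$ be the least positive integer bounding $w(H)$ and all the $t_i$. Put $L=6\Theta^2$ and $V=L+w(H)$. Holder $0$ has a Post-Money SAFE with principal $1$ and cap $2$. Each $j\in H^+$ has a Post-Money SAFE with principal $w_j$ and cap $L+t_j$. Each $i\in H^-$ has a Pre-Money SAFE with principal $w_i$ and cap $(L-t_i)/2$. Then $q(B)\le\frac12+\Theta/L<1$, and~\eqref{eq:cap} holds.

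When $C\cup\{0\}$ converts, $R=L+w(C)$. This proves the claims about $0$ and $H^+$. The gain of $i\in C\cap H^-$ has the sign of $2(1+\alpha(Y))(S-c_i)$, which equals
\[
w(C)+t_i-2\sum_{j\in C\cap H^+}w_j\frac{L+w(C)}{L+t_j}-2\sum_{k\in C\cap H^-}w_k\frac{L-t_i}{L-t_k}.
\]
Each fraction differs from $1$ by at most $\Theta/(L-\Theta)$. The expression therefore differs from $t_i-w(C)$ by at most $2\Theta^2/(L-\Theta)\le\frac25$. Since $|t_i-w(C)|\ge\frac12$, the two have the same sign.
\end{proof}

\begin{thm}\label{thm:pspace}
Given a portfolio, a value $V$ and an order of the holders, it is PSPACE-complete to decide whether a given holder receives more than its principal under sequential elections. This holds even for portfolios that satisfy~\eqref{eq:cap} and in which no holder is ever indifferent during backward induction.
\end{thm}

\begin{proof}
Backward induction can be carried out depth first in polynomial space. For hardness, we use the PSPACE-complete problem of evaluating
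\begin{equation}\label{eq:qss}
\mathsf{Q}_1z_1\in\{0,1\}\ \cdots\ \mathsf{Q}_mz_m\in\{0,1\}:\quad\sum_ia_iz_i=\tau,
\end{equation}
where each $\mathsf{Q}_i$ is $\exists$ or $\forall$, the $a_i$ are positive integers, and $\tau\ge0$ is an integer. This is the subset-sum game of \cite[Lemma 2]{FJ13}, which builds on \cite{Tra06}. There, each move chooses between two numbers. To obtain our form, subtract the smaller number from both and from the target, and omit trivial moves.

Put $\Lambda=\sum_ia_i+\tau+1$. Apply Lemma~\ref{lem:threshold} to the following players.
\[
\begin{array}{c|c|c|c}
\text{player}&\text{class}&\text{weight}&\text{threshold}\\ \hline
i\text{ with }\mathsf{Q}_i=\exists&H^+&a_i&2\Lambda-\frac12\\
i\text{ with }\mathsf{Q}_i=\forall&H^-&a_i&2\Lambda-\frac12\\
e&H^-&\Lambda&2\Lambda+\tau+\frac12\\
f&H^+&\Lambda&2\Lambda+\tau-\frac12
\end{array}
\]
The order of moves is $1,\dots,m,e,f,0$. Holder $0$ always converts. Cashing out pays a fixed amount, so each other holder converts exactly when the continuation after converting gives it a positive gain. That gain is never zero.

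Let $\sigma<\Lambda$ be the weight converted by $1,\dots,m$. Holder $f$ converts exactly when $e$ has converted and $\sigma\ge\tau$. Anticipating this, $e$ converts exactly when $\sigma\le\tau$. The final converted weight is therefore
\[
\sigma+\Lambda\ \text{ if }\sigma<\tau,\qquad\tau+2\Lambda\ \text{ if }\sigma=\tau,\qquad\sigma\ \text{ if }\sigma>\tau.
\]
Call the outcome \emph{high} if this weight is at least $2\Lambda$. The outcome is high exactly when $\sigma=\tau$, which is exactly when $f$ receives more than its principal.

An existential holder converts exactly when converting leads to a high outcome. So the outcome from its node is high if and only if at least one of its moves leads to a high outcome. A universal holder converts exactly when converting leads to an outcome that is not high. So the outcome from its node is high if and only if both of its moves lead to high outcomes. By induction, $f$ receives more than its principal if and only if~\eqref{eq:qss} is true.
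\end{proof}

\section{Related Work and Open Problems}\label{sec:related}

The Liquidity Event game, the reading of the contracts that we use, and the notion of an optimum equilibrium are due to van der Meyden \cite{Mey21}. So is the idea of ordering the holders by their caps. For uniform portfolios he showed that it suffices to test initial segments of this order. Theorem~\ref{thm:np} shows that, unless $\mathrm{P}=\mathrm{NP}$, no efficiently generated list of pure profiles can play this role for mixed portfolios. To our knowledge, his two-player example is the only published result on equilibria of mixed portfolios.

Expressing strategies as functions of an aggregate, as in Lemma~\ref{lem:post}, is the backward reply method of Selten \cite{Sel70} and Novshek \cite{Nov85}. Novshek's existence proof for Cournot equilibrium also sweeps through values of the aggregate. For games governed by one aggregate, Kearns and Mansour \cite{KM02} compute approximate equilibria, with an error that depends on the influence of a single player. Dependence on a few aggregates does not by itself make a game tractable: finding highly accurate equilibria of anonymous games with a constant number of strategies is PPAD-complete \cite{CDO15}. A recent preprint on discrete Tullock contests \cite{Tul26} constructs equilibria with only two randomizing players, in a different game whose payouts are also ratios.

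The games of Lemma~\ref{lem:threshold} are weighted versions of the games of coordinating and anti-coordinating agents studied by Vanelli, Arditti, Como and Fagnani \cite{VACF19}, who characterize the existence of pure equilibria in the unweighted case. Theorem~\ref{thm:np}(iii) parallels the results of Gilboa and Zemel \cite{GZ89} on equilibria with prescribed payoffs. Paes Leme, Syrgkanis and Tardos \cite{PST12} study sequential versions of scheduling and congestion games, including their PSPACE-hardness. Hardness of financial settlement is also known for networks with credit default swaps \cite{SSB17}. Our constructions use a single company and two standard contracts.

Several questions remain. We do not know whether an equilibrium can be found in polynomial time without assumption~\eqref{eq:cap}. By Example~\ref{ex:sharp}, an algorithm would have to let several Pre-Money holders randomize. We have not treated investors who hold several contracts, or who also hold common stock. Our reductions use exponentially large amounts, so they do not exclude pseudo-polynomial algorithms. Theorem~\ref{thm:pi2} also leaves open the complexity of deciding whether an \emph{optimum} pure equilibrium exists at every sale price.

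Finally, Example~\ref{ex:conflict} shows that holders can disagree about which equilibrium should be used. The algorithm of Theorem~\ref{thm:main} selects one, and its choice can depend on how equal caps are ordered. It would be useful to know whether an equilibrium that treats identical contracts identically can be computed as efficiently.

\end{document}
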